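# A Short Proof of the Entrywise Guarantees for Spectral Estimates of Edge Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Guo and Ma state an entrywise error bound and a central limit theorem for the spectral estimate of the edge probability matrix of a stochastic block model. The difficult step is exact recovery of the communities at logarithmic degree, which they import from an entrywise perturbation theory. In this paper, we give a short proof that includes this step. Its core is one observation: a leading eigenvector lies close to a subspace of bounded dimension that is independent of the edges at any given vertex. Bernstein's inequality is the only concentration tool, and one argument covers directed and undirected graphs, with or without degree correction. Without degree correction, we obtain the stated rate and limit law in full. With degree correction, the published statements are false in general. We prove them in the sparsity ranges where they hold and give sharp replacements for all densities.

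## 1 Introduction

A common way to estimate the edge probability matrix $P$ of a network is to cluster the nodes spectrally and then average the adjacency matrix over blocks. Chen, Guo and Ma (henceforth CGM) use the resulting estimate $\hat P$ in a neural network for link prediction. Their main result has two parts, a uniform bound on $\hat P_{ij}-P_{ij}$ (their Theorem 5.7) and a normal limit (their Theorem 5.8). Once every node is correctly clustered, both concern sums of independent variables. The work lies in exact clustering, for which CGM appeal to Su et al. (2020).

The obstacle is that an eigenvector $f$ depends on the row of noise that multiplies it. The usual remedy constructs a leave-one-out copy of the eigenbasis, aligns it with the empirical and population bases, and controls the resulting errors together. We show that no such copy is needed. After a vertex is deleted, $f$ still satisfies the eigenvalue equation except at the neighbors of that vertex. It is therefore close to *some* vector in the leading eigenspace of the smaller graph. It does not matter which one, because the deleted row concentrates against the whole subspace at once.

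Our contributions are the following:

- We prove exact recovery from a single vertex-deletion lemma (Lemma B.1). The proof uses no alignment of eigenbases, iteration, series expansion, or refined norm bound for sparse graphs.
- We deduce the error bound and normal limit of CGM for models without degree correction, down to expected degree $N\rho\asymp\log N$.
- With degree correction, we show that the sharp uniform rate is $\sqrt{\rho\log N/N}$. For edge probabilities bounded away from one, the rate $\log N/N$ of CGM holds exactly when $N\rho=O(\log N)$, and their limit theorem holds exactly when $N\rho=o(\log^2N)$.

## 2 Related Work

**Entrywise Eigenvector Analysis.** Abbe et al. (2020) develop the leave-one-out method for random matrices of low expected rank; see also Lei (2019) and the exposition of Chen et al. (2021). Deng et al. (2021) treat the normalized Laplacian with two communities, using the generalized eigenproblem $Af=\lambda Df$ and a residual form of the theorem of Davis & Kahan (1970). Their argument is the closest to ours. Moreover, Zhang & Zhou (2022) compare leave-one-out subspaces in mixture models, and Zhou (2026) uses vertex-deleted eigenspaces for likelihood refinement. The deletion idea and the residual estimate come from this literature. Our simplification is to combine them with a maximum-volume basis, the device behind Auerbach's lemma (see also Goreinov & Tyrtyshnikov, 2001). This removes the need to estimate any leave-one-out eigenvector. Several of the longer arguments also give sharp thresholds or error exponents, which neither CGM nor we claim.

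**Stochastic Block Model.** The models are due to Holland et al. (1983), Karrer & Newman (2011) and Rohe et al. (2016). The population factorization we use is from the last of these. Su et al. (2020) prove strong consistency of Laplacian spectral clustering for undirected models by iteratively refining an entrywise bound through a contraction. They also allow regularization and a growing number of communities. Our $k$-means lemma is a standard one of the type found there and in Lei & Rinaldo (2015). Recently, Qing (2026) proved exact recovery in degree-corrected co-block models for a different algorithm, under conditions that exclude $N\rho\asymp\log N$.

## 3 Stochastic Block Models: Undirected Graph

Each of $N$ nodes has a label $g_i\in\{1,\dots,K\}$. Community $q$ has $N_q=\pi_qN$ nodes. Given a symmetric matrix $B$ and propensities $\theta_i>0$ with $\sum_{g_i=q}\theta_i=N_q$, set
$$P_{ij}=\theta_i\theta_jB_{g_ig_j}\in[0,1].$$
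The adjacency matrix $A$ is symmetric with zero diagonal, and the entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. This is the degree-corrected stochastic block model (DCSBM). The case $\theta\equiv1$ is the SBM.

Let $D$ be the diagonal matrix of the degrees $\hat d_i$, and let $L=D^{-1/2}AD^{-1/2}$. Let $U$ hold orthonormal eigenvectors for the $K$ eigenvalues of $L$ of largest modulus. The labels $\hat g_i$ minimize the $k$-means objective on the rows of $U$. Under the DCSBM, the rows are first scaled to unit length. The estimate $\hat P$ is given by (1) and (2) below with the superscripts dropped.

## 4 Stochastic Co-Block Models: Directed Graph

Each node now has a row label $g_i^y\in\{1,\dots,K^y\}$ and a column label $g_i^z\in\{1,\dots,K^z\}$, where $K:=K^y\le K^z$. Sizes, proportions and normalized propensities carry the same superscripts. The entries $A_{ij}$, $i\ne j$, are independent Bernoulli variables with means
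$$P_{ij}=\theta_i^y\theta_j^zB_{g_i^yg_j^z}.$$
This is the DCScBM, and the case of unit propensities is the ScBM.

Write $\hat d_i^y,\hat d_j^z$ for the row and column sums of $A$, and $d_i^y,d_j^z$ for those of $P$. Put
$$L_{ij}=A_{ij}\big/\sqrt{\hat d_i^y\hat d_j^z},\qquad \mathcal L_{ij}=P_{ij}\big/\sqrt{d_i^yd_j^z}.$$
Let $U\Sigma V^\top$ be the rank-$K$ truncated SVD of $L$. We apply $k$-means to the rows of $U$ with $K^y$ centers and to the rows of $V$ with $K^z$ centers. Under the DCScBM, the rows are first scaled to unit length.

Let $\hat S_{ql}$ be the sum of $A$ over the estimated block $(q,l)$, and let $\hat m_{ql}$ count the ordered off-diagonal pairs in that block. A dot denotes summation over an index. For $q=\hat g_i^y$ and $l=\hat g_j^z$, the estimator of CGM without degree correction is
$$\hat P_{ij}=\hat S_{ql}/\hat m_{ql}.\tag{1}$$
With degree correction, it is
$$\hat P_{ij}=\hat\theta_i^y\hat\theta_j^z\hat B_{ql},\qquad \hat B_{ql}=\frac{\hat S_{ql}}{\hat N_q^y\hat N_l^z},\quad \hat\theta_i^y=\frac{\hat N_q^y\hat d_i^y}{\hat S_{q\cdot}},\quad \hat\theta_j^z=\frac{\hat N_l^z\hat d_j^z}{\hat S_{\cdot l}}.\tag{2}$$
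If a denominator vanishes, the estimates are defined arbitrarily. We write $S_{ql}$ and $m_{ql}$ for the block quantities computed from the true labels.

## 5 Theoretical Guarantees

We use the directed notation for all four models. The parameters may depend on $N$, and all constants are positive.

**Assumption 5.1.** *$K^y$ and $K^z$ are fixed, and every $\pi_q^y$ and $\pi_l^z$ is at least a constant $\alpha$.*

**Assumption 5.2.** *The entries of $B$ lie in $[c\rho,\rho]$ with $\rho\le1$, and $N\rho\ge C_0\log N$. Here $C_0$ is sufficiently large in terms of the other constants.*

**Assumption 5.3.** *The $K$th singular value of $\mathcal L$ is at least a constant $\sigma$.*

**Assumption 5.4.** *All propensities lie between two constants.*

**Assumption 5.5** (needed only if $K^y<K^z$). *Let $H_l$ be the columns of the matrix $H$ in (7). The vectors $H_l/\sqrt{\pi_l^z}$ (ScBM), or $H_l/\|H_l\|$ (DCScBM), have pairwise distances at least a constant $\xi$.*

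Assumptions 5.1–5.4 are those of CGM, with the size of $C_0$ made explicit. CGM also require $B$ to have rank $K^z$. This forces $K^y=K^z$, so their stated setting needs no fifth assumption. We include Assumption 5.5 to cover rectangular $B$ as well. Finally, CGM write the Laplacian as $I+L$. We select the vectors from $L$ itself, as does the result of Su et al. that their proof invokes. Section 6 shows that the theorem fails if the vectors are selected from $I+L$ or if $C_0$ is arbitrary.

We write $X_N=O_{a.s.}(a_N)$ if, for some nonrandom $C$, almost surely $|X_N|\le Ca_N$ for all large $N$.

**Lemma 5.6** (Strong consistency). *Under Assumptions 5.1–5.5, in each of the four models, all estimated labels are correct up to renaming the clusters, with probability $1-O(N^{-2})$. In particular, this holds almost surely for all large $N$.*

**Theorem 5.7** (Error bound). *Under Assumptions 5.1–5.5, the SBM and ScBM satisfy*
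$$\max_{i,j}|\hat P_{ij}-P_{ij}|=O_{a.s.}\Big(\frac{\sqrt{\rho\log N}}{N}\Big),\tag{3}$$
*and the DCSBM and DCScBM satisfy*
$$\max_{i,j}|\hat P_{ij}-P_{ij}|=O_{a.s.}\Big(\sqrt{\frac{\rho\log N}{N}}\Big).\tag{4}$$

**Remark 1.** *Bound (3) is equation (10) of CGM. When $N\rho=O(\log N)$, bound (4) is their equation (11). Proposition 6.1 shows that (4) cannot be improved at any density. The discrepancy enters at their equation (9), which assigns $\hat\theta$ the rate $\log N/(N\rho)$ in place of its square root.*

For nodes $i,j$, put $q=g_i^y$ and $l=g_j^z$. Let $\omega_{ql}$ be the average of $P_{ab}(1-P_{ab})$ over the off-diagonal pairs of block $(q,l)$, and set
$$v_{ij}=c_0\,(\theta_i^y\theta_j^z)^2\,\frac{\omega_{ql}}{\pi_q^y\pi_l^z}.$$
Here $c_0=2$ if the graph is undirected and $q=l$, and $c_0=1$ otherwise.

**Theorem 5.8** (Asymptotic normality). *Under Assumptions 5.1–5.5, if $N^2v_{ij}\to\infty$, then*
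$$N(\hat P-P+E)_{ij}\big/\sqrt{v_{ij}}\ \Rightarrow\ \mathcal N(0,1).\tag{5}$$
*If $v_{ij}\to v\ge0$, then $N(\hat P-P+E)_{ij}\Rightarrow\mathcal N(0,v)$. The matrix $E$ is as follows.*

*(a) For the SBM and ScBM, $E=0$. In this case $\omega_{ql}=B_{ql}(1-B_{ql})$.*

*(b) For the DCSBM and DCScBM, $E$ is given by (16), and $\max_{i,j}|E_{ij}|=O_{a.s.}(\sqrt{\rho\log N/N})$.*

*(c) If $N\rho=o(\log^2N)$ in (b), one may instead choose $E$ with $\max_{i,j}|E_{ij}|\le\log N/N$, and replace $\omega_{ql}$ by $B_{ql}(1-B_{ql})$.*

**Remark 2.** *Parts (a) and (c) are equation (12) of CGM. With degree correction, $E_{ij}$ is random and dominates the Gaussian term in (5). Confidence intervals for $P_{ij}$ should then be based on Proposition 6.1(ii).*

## 6 Sharpness and Counterexamples

**Degree Correction.** The next result is not used in proving the theorems above.

**Proposition 6.1.** *Consider the DCSBM or DCScBM under Assumptions 5.1–5.5, with all $P_{ab}$ bounded away from one.*

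*(i) For some $c>0$, almost surely $\max_{i,j}|\hat P_{ij}-P_{ij}|\ge c\sqrt{\rho\log N/N}$ for all large $N$.*

*(ii) For $i\ne j$, we have $(\hat P_{ij}-P_{ij})/\tau_{ij}\Rightarrow\mathcal N(0,1)$, where*
$$\tau_{ij}^2=P_{ij}^2\left(\frac{\sum_{k\ne i}P_{ik}(1-P_{ik})}{(d_i^y)^2}+\frac{\sum_{k\ne j}P_{kj}(1-P_{kj})}{(d_j^z)^2}\right)\asymp\frac\rho N.$$

By (i), the uniform rate $\log N/N$ requires $N\rho=O(\log N)$. Next, suppose $N(\hat P-P+E)_{ij}$ is tight and $E_{ij}=O_{a.s.}(\log N/N)$. Then $N|\hat P_{ij}-P_{ij}|\le C\log N$ with probability tending to one. Since $N\tau_{ij}\asymp\sqrt{N\rho}$, part (ii) forces $N\rho=o(\log^2N)$. So neither the range in Remark 1 nor that in Theorem 5.8(c) can be enlarged.

**The Constant $C_0$.** The rate in (3) is $o(\rho)$, so (3) implies that the communities can be read off from $\hat P$. Take two equal communities with within and between probabilities $a\log N/N$ and $b\log N/N$. Exact recovery is impossible if $0<(\sqrt a-\sqrt b)^2<2$ (Abbe et al., 2016).

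**The Shift by the Identity.** For undirected graphs with positive definite $B$, the leading eigenvectors of $I+L$ are with high probability the ones we use. In general, selecting from $I+L$ fails. Take two equal communities, the same for rows and columns, with within probability $1/4$ and between probability $3/4$. Let $y$ be the unit vector with entries $\pm N^{-1/2}$ according to community, and let $\varepsilon\asymp\sqrt{\log N/N}$.

By (10), $(I+L)(I+L)^\top y=y/4+O(\varepsilon)$, while the two largest eigenvalues of this matrix are at least $1-O(\varepsilon)$. The corresponding eigenvectors $U$ thus satisfy $\|U^\top y\|^2=O(\log N/N)$. This quantity is the between-cluster sum of squares of the true partition.

Now choose a unit vector $u\perp\mathbf 1$ in the span of $U$ whose positive part has squared norm at least $1/2$. For some $k$, its $k$th largest entry is positive and satisfies $ku_{(k)}^2\ge1/(2+2\log N)$. Splitting off the $k$ largest entries gives a between-cluster sum of squares at least this large. So $k$-means merges two nodes from different communities, and the maximum error of (1) is at least $1/4$.

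**Rectangular Block Matrices.** CGM ask for a gap between the unscaled columns $H_l$. This would not suffice when $K^y<K^z$. Take the ScBM with $K^y=1$, $B=(\frac12,\frac12+N^{-3/4})$ and $\pi^z=(\frac14,\frac34)$. Then $H_l\to\sqrt{\pi_l^z}$, so that gap is present.

Here $V_j$ is proportional to $(\hat d_j^z)^{1/2}$, so $k$-means thresholds the in-degrees. Pick two nodes from each cluster. Under a common standardization, their four in-degrees converge to independent standard normals. With probability tending to $2/3$, no threshold separates the two pairs. The maximum error is then at least $N^{-3/4}/2$, contrary to (3).

## 7 Conclusion

Exact recovery by Laplacian spectral clustering follows from one deletion identity and Bernstein's inequality on a subspace of bounded dimension. This gives a short, complete proof of the guarantees of CGM, together with their correct form under degree correction. We have not optimized $C_0$ or the dependence on the number of communities.

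## A Derivation of Two Identities

Let $S_{ql}^*=N_q^yN_l^zB_{ql}$ be the sum of $P$ over block $(q,l)$. For $q=g_i^y$ and $l=g_j^z$, the normalization of the propensities gives $d_i^y=\theta_i^yS_{q\cdot}^*/N_q^y$ and $d_j^z=\theta_j^zS_{\cdot l}^*/N_l^z$. When the labels are correct, $P$ and the estimate (2) therefore have the same form:
$$P_{ij}=d_i^yd_j^z\frac{S_{ql}^*}{S_{q\cdot}^*S_{\cdot l}^*},\qquad \hat P_{ij}=\hat d_i^y\hat d_j^z\frac{S_{ql}}{S_{q\cdot}S_{\cdot l}}.\tag{6}$$

Define $\tilde Y_{iq}=\mathbf 1\{g_i^y=q\}\sqrt{\theta_i^y/N_q^y}$, and define $\tilde Z$ likewise from the column clusters. Both matrices have orthonormal columns, and substitution gives
$$\mathcal L=\tilde YH\tilde Z^\top,\qquad H_{ql}=S_{ql}^*\big/\sqrt{S_{q\cdot}^*S_{\cdot l}^*}.\tag{7}$$
The entries of $H$ are of order one, and its $K$th singular value is at least $\sigma$. If $K^y=K^z$, then $\|aH_l-bH_{l'}\|\ge\sigma\sqrt{a^2+b^2}$ for $l\ne l'$, so Assumption 5.5 holds automatically.

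## B Proofs and Lemmas

Put $d=N\rho$ and $\varepsilon=\sqrt{\log N/d}$, and let $N$ be large. Constants depend on those in the assumptions, but not on $C_0$. We may therefore take $\varepsilon\le C_0^{-1/2}$ to be smaller than any given constant. The norm $\|\cdot\|$ is Euclidean or spectral.

"With high probability" means with probability $1-O(N^{-2})$. By the Borel–Cantelli lemma, such events hold almost surely for all large $N$.

### B.1 Proof of Lemma 5.6

For undirected graphs, let $G=A$ and $Q=P$. For directed graphs, let
$$G=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\qquad Q=\begin{pmatrix}0&P\\P^\top&0\end{pmatrix}.$$
In both cases, $G$ is the adjacency matrix of an undirected graph with independent edges. The matrix $Q$ has rank at most $2K$, entries $O(\rho)$, and row sums of order $d$. The difference $Q-\mathbb EG$ comes from the diagonal of $P$. It has at most one nonzero entry in each row and column, of size at most one.

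Apply Bernstein's inequality (Lemma B.2) to $G-\mathbb EG$, written as a sum over edges, and to each of its row sums. All variance parameters are $O(d)$. So with high probability,
$$\|G-Q\|\le C\varepsilon d,\qquad\|(G-Q)\mathbf 1\|_\infty\le C\varepsilon d.\tag{8}$$

Let $D$ and $\mathcal D$ be the diagonal matrices of row sums of $G$ and $Q$. Put $M=D^{-1/2}GD^{-1/2}$ and $\mathcal M=\mathcal D^{-1/2}Q\mathcal D^{-1/2}$. The entries of $\mathcal M$ are $O(1/N)$, and (8) gives $D_{ii}=(1+O(\varepsilon))\mathcal D_{ii}\asymp d$. Hence
$$M-\mathcal M=D^{-1/2}(G-Q)D^{-1/2}+F,\qquad\max_{i,j}|F_{ij}|\le C\varepsilon/N,\tag{9}$$
and consequently
$$\|L-\mathcal L\|=\|M-\mathcal M\|\le C\varepsilon.\tag{10}$$

The main step extends the second bound in (8) from the vector $\mathbf 1$ to every leading eigenvector.

**Lemma B.1** (Vertex deletion). *With high probability, every solution of $Gf=\lambda Df$ with $|\lambda|\ge\sigma/2$ satisfies*
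$$\|(G-Q)f\|_\infty\le C\varepsilon d\,\|f\|_\infty.$$

*Proof.* Fix a vertex $i$. Let $G'$ be the graph with $i$ deleted, $D'$ its own degree matrix, and $M'=D'^{-1/2}G'D'^{-1/2}$. Let $\eta$ be row $i$ of $G-Q$ without its $i$th entry. Define
$$W=\operatorname{span}\{w:\ G'w=\mu D'w\text{ for some }|\mu|\ge\sigma/4\}.$$
If $D'$ is singular or this span has dimension above $2K$, set $W=\{0\}$ instead. Then $W$ is a function of $G'$, so it is independent of $\eta$.

*The row $\eta$ concentrates on all of $W$.* Take a matrix whose columns form a basis of $W$. Among its square submatrices of full size, choose one with largest absolute determinant, and multiply on the right by its inverse. The columns $b_k$ of the product form a basis of $W$, and $\|b_k\|_\infty\le1$ by Cramer's rule. The chosen rows $j_k$ now form an identity matrix, so $w=\sum_kw_{j_k}b_k$ for every $w\in W$.

Conditionally on $G'$, the sum $\eta^\top b_k$ has independent terms, variance $O(d)$, and mean of modulus at most one. By Lemma B.2, it is $O(\varepsilon d)$ with probability $1-O(N^{-5})$. Thus, with high probability, for every $i$,
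$$|\eta^\top w|\le C\varepsilon d\,\|w\|_\infty\quad\text{for all }w\in W.\tag{11}$$

The rest of the proof is deterministic, given (8) and (11). Deleting $i$ lowers each degree by at most one, so $D'_{jj}\asymp d$. By (8), $M'$ is within $C\varepsilon<\sigma/4$ of a matrix of rank at most $2K$. By Weyl's inequality, the exceptional case in the definition of $W$ does not occur.

*The vector $f$ is close to $W$.* Scale $f$ so that $\|f\|_\infty=1$, and let $f'$ be $f$ without its $i$th entry. The residual $x=(G'-\lambda D')f'$ has entries
$$x_j=G_{ji}(\lambda f_j-f_i).$$
Since $D^{-1}G$ is stochastic, $|\lambda|\le1$. Hence $\|x\|\le2\sqrt{D_{ii}}\le C\sqrt d$.

Write $f'=w+h$, where $w\in W$ and $D'^{1/2}h$ is the orthogonal projection of $D'^{1/2}f'$ onto the eigenspaces of $M'$ with $|\mu|<\sigma/4$. On those eigenspaces, $|\mu-\lambda|\ge\sigma/4$. Therefore
$$\tfrac\sigma4\|D'^{1/2}h\|\le\|(M'-\lambda I)D'^{1/2}f'\|=\|D'^{-1/2}x\|\le C.$$
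It follows that $\|h\|\le C/\sqrt d\le1$ and $\|w\|_\infty\le2$. Using (11) and $\|\eta\|\le\|G-Q\|$, we obtain
$$|((G-Q)f)_i|\le|\eta^\top w|+\|\eta\|\,\|h\|+Q_{ii}\le C\varepsilon d.\qquad\square$$

*Proof of Lemma 5.6.* Let $u$ be a unit eigenvector of $M$ whose eigenvalue satisfies $|\lambda|\ge\sigma/2$. Lemma B.1 for $f=D^{-1/2}u$, together with (9), gives
$$\|\lambda u-\mathcal Mu\|_\infty\le C\varepsilon\|u\|_\infty.$$
By Cauchy–Schwarz, $\|\mathcal Mu\|_\infty\le C/\sqrt N$. Since $\varepsilon$ is small, it follows that $\|u\|_\infty\le C/\sqrt N$, and so
$$\|\lambda u-\mathcal Mu\|_\infty\le C\varepsilon/\sqrt N.\tag{12}$$

By (10) and Weyl's inequality, the $K$ leading singular values of $L$ lie in $[\sigma/2,1]$. For directed graphs, apply (12) to the stacked columns of $U$ and $V$, divided by $\sqrt2$. For undirected graphs, apply it to the columns of $U$; in this case let $\Sigma$ hold the moduli of the eigenvalues, and obtain $V$ by multiplying each column of $U$ by the sign of its eigenvalue. In both cases, (7) yields
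$$U=\tilde YR+\Delta,\qquad V=\tilde ZH^\top R'+\Delta',$$
where $R=H\tilde Z^\top V\Sigma^{-1}$ and $R'=\tilde Y^\top U\Sigma^{-1}$ are $K\times K$, and the entries of $\Delta,\Delta'$ are $O(\varepsilon/\sqrt N)$.

Both $U$ and $\tilde Y$ have orthonormal columns, and $\|\Delta\|=O(\varepsilon)$. So the singular values of $R$ are $1+O(\varepsilon)$, and those of $R'=(R+\tilde Y^\top\Delta)\Sigma^{-1}$ are of order one. Let $e_q$ denote a coordinate vector. For $q=g_i^y$ and $l=g_j^z$, the rows of $U$ and $V$ satisfy
$$\sqrt N\,U_{i\cdot}=\sqrt{\theta_i^y/\pi_q^y}\;e_q^\top R+O(\varepsilon),\qquad \sqrt N\,V_{j\cdot}=\sqrt{\theta_j^z/\pi_l^z}\;H_l^\top R'+O(\varepsilon).\tag{13}$$

Without degree correction, the main terms in (13) depend only on the label. For distinct labels they are a constant distance apart, by Assumption 5.5 and the singular value bounds on $R$ and $R'$.

With degree correction, scaling the rows to unit length removes the scalar factors. Recall that
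$$\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|.$$
The main terms have norm of order one, so the errors remain $O(\varepsilon)$. Applied to the inverse map, the same inequality shows that an invertible matrix shrinks the distance between two directions by a factor of at most twice its condition number. So the normalized centers also remain a constant distance apart.

In either case, Lemma B.3 applies once $C_0$ is large. $\square$

### B.2 Proof of Theorem 5.7

*Proof.* The variable $S_{ql}/c_0$ is a sum of independent Bernoulli variables with total variance $O(N^2\rho)$. With high probability, the labels are correct, (8) holds, and by Lemma B.2,
$$\max_{q,l}|S_{ql}-\mathbb ES_{ql}|\le CN\sqrt{\rho\log N}.\tag{14}$$

Without degree correction, $\hat P_{ij}-P_{ij}=(S_{ql}-\mathbb ES_{ql})/m_{ql}$ and $m_{ql}\asymp N^2$. This proves (3).

With degree correction, $|\mathbb ES_{ql}-S_{ql}^*|\le CN\rho$, so (14) gives $S_{ql}/S_{ql}^*=1+O(\varepsilon/\sqrt N)$. By (6), uniformly in $i$ and $j$,
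$$\frac{\hat P_{ij}}{P_{ij}}=\frac{\hat d_i^y}{d_i^y}\cdot\frac{\hat d_j^z}{d_j^z}\,\big(1+O(\varepsilon/\sqrt N)\big).\tag{15}$$
By (8), the right side is $1+O(\varepsilon)$. Since $\rho\varepsilon=\sqrt{\rho\log N/N}$, this proves (4). $\square$

### B.3 Proof of Theorem 5.8

*Proof.* With degree correction, define
$$E_{ij}=(\theta_i^y\theta_j^z-\hat\theta_i^y\hat\theta_j^z)\,\hat B_{\hat g_i^y\hat g_j^z}+\theta_i^y\theta_j^z\,\frac{S_{ql}^*-\mathbb ES_{ql}}{N_q^yN_l^z}.\tag{16}$$
Otherwise, set $E=0$. When the labels are correct,
$$(\hat P-P+E)_{ij}=T_{ij}:=\theta_i^y\theta_j^z\,(S_{ql}-\mathbb ES_{ql})/n_{ql},\tag{17}$$
where $n_{ql}=N_q^yN_l^z$ with degree correction and $n_{ql}=m_{ql}$ without it.

We have $\operatorname{Var}S_{ql}=c_0m_{ql}\omega_{ql}$ and $m_{ql}\sim N^2\pi_q^y\pi_l^z$. Thus $\operatorname{Var}(NT_{ij})=(1+o(1))v_{ij}$. If $N^2v_{ij}\to\infty$, then $S_{ql}$ is a sum of bounded independent terms with diverging variance. Lindeberg's theorem and Lemma 5.6 give (5). The unstandardized limit follows from (5) if $v>0$, and from Chebyshev's inequality if $v=0$. The bound on $E$ in (b) follows from (4), (14) and (17).

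For (c), Chebyshev's inequality shows that each degree ratio in (15) is $1+O_p(d^{-1/2})$. By (14), (15) and (17),
$$E_{ij}=O_p(\sqrt{\rho/N})=o_p(\log N/N).$$
Replace by zero every entry of $E$ whose modulus exceeds $\log N/N$. Any given entry changes with probability tending to zero, so its limit law is unaffected. Finally, $\rho\to0$ gives $\omega_{ql}\sim B_{ql}\sim B_{ql}(1-B_{ql})$. $\square$

### B.4 Proof of Proposition 6.1

*Proof.* (i) Summing (6) over $j$ gives $\sum_j\hat P_{ij}=\hat d_i^y$, the degree-preserving property noted by Karrer & Newman (2011). So with high probability,
$$\max_{i,j}|\hat P_{ij}-P_{ij}|\ge N^{-1}\max_i|\hat d_i^y-d_i^y|.$$

Fix a set $J$ of $\lfloor N/2\rfloor$ nodes and condition on the edges within $J$. The sums $X_i=\sum_{j\notin J}A_{ij}$, $i\in J$, are independent with variances of order $d$. Moreover, $\hat d_i^y-d_i^y=X_i-\mathbb EX_i+a_i$, where $a_i$ is fixed by the conditioning.

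Apply Lemma B.4 to $X_i$ if $a_i\ge0$, and to $\sum_{j\notin J}(1-A_{ij})$ otherwise. For a small enough constant $c$, each event $|\hat d_i^y-d_i^y|\ge c\sqrt{d\log N}$ has conditional probability at least $N^{-1/2}$. The probability that none occurs is at most $(1-N^{-1/2})^{|J|}$, which is summable in $N$.

(ii) Put $s=\hat d_i^y/d_i^y-1$ and $t=\hat d_j^z/d_j^z-1$. Both are $O_p(d^{-1/2})$, so (15) gives
$$\hat P_{ij}/P_{ij}-1=s+t+o_p(d^{-1/2}).$$
The two degrees share only the variable $A_{ij}$. Hence $s+t$ is a sum of independent terms of size $O(1/d)$, with mean $O(\rho/d)$ and variance
$$\tau_{ij}^2/P_{ij}^2+O(\rho/d^2)\asymp1/d.$$
Lindeberg's theorem completes the proof. $\square$

### B.5 Auxiliary lemmas

**Lemma B.2** (Bernstein inequality; Tropp, 2012, Theorem 1.4). *Let $X_k$ be independent, centered, symmetric $m\times m$ matrices with $\|X_k\|\le1$ and $\|\sum_k\mathbb EX_k^2\|\le v$. Then, for $t>0$,*
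$$\mathbb P\Big(\Big\|\sum_kX_k\Big\|\ge t\Big)\le2m\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$

We use this with $m\le2N$, $v\ge\log N$ and $t=6\sqrt{v\log N}$. The right side is then at most $4N^{-5}$.

**Lemma B.3** ($k$-means). *Let $N$ points be divided into $k$ classes, each of size at least $\alpha N$. Suppose the points of class $q$ lie within $\delta$ of a vector $z_q$, and the $z_q$ are more than $6\delta/\sqrt\alpha$ apart. Then every minimizer of the $k$-means objective recovers the classes.*

*Proof.* The optimal cost is at most $N\delta^2$. So each class contains a point within $\delta/\sqrt\alpha$ of a fitted center, and each $z_q$ has a fitted center $c_q$ within $t=2\delta/\sqrt\alpha$. The $z_q$ are more than $3t$ apart, so the $c_q$ are distinct and exhaust the fitted centers. A point of class $q$ is within $t+\delta$ of $c_q$, and farther than $2t-\delta\ge t+\delta$ from every other center. A minimizer assigns each point to a nearest center, which proves the claim. $\square$

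The last lemma is used only for the lower bound in Proposition 6.1(i).

**Lemma B.4** (Feller, 1943; in the form given by Matoušek & Vondrák, 2008, Section 7.3). *There is an absolute constant $c>0$ with the following property. If $X$ is a sum of independent $[0,1]$-valued variables and has standard deviation $s\ge200$, then*
$$\mathbb P(X\ge\mathbb EX+t)\ge c\,e^{-t^2/(3s^2)}\qquad\text{for }0\le t\le s^2/100.$$
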